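# Exact conditions for complete consistency of the weighted estimator in a nonparametric regression model under $(\alpha,\beta)$-mixing errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted estimator in the fixed design regression model. The absolute weights have bounded sum and maximum $O(n^{-s})$, where $0<s\le1$. The errors are centered, stochastically dominated by $X$, and $(\alpha,\beta)$-mixing with coefficients $O(r(k))$, where $r(k)\downarrow0$ is arbitrary. For every $(\alpha,\beta)\in[0,1]^2$ and $0\le\kappa<s/2$, we find the condition on $(X,r)$ that is necessary and sufficient for the centered estimator to converge completely at the rate $n^{-\kappa}$ for all such weights and errors. When $\alpha+\beta=1$ and $\alpha\beta>0$, it reads $E|X|^p\exp\{c\sum_{2^j\le|X|}r(2^j)\}<\infty$ for all $c>0$, where $p=(1+s)/(s-\kappa)$. No summability of the mixing rate is assumed. Necessity is proved with strictly stationary errors having a prescribed marginal law.

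*Mathematics subject classification (2020):* 62G20, 60F15, 60G10.

*Keywords and phrases:* Nonparametric regression model, complete consistency, weighted estimator, $(\alpha,\beta)$-mixing, Poisson cluster process.

## 1. Introduction

Nonparametric regression recovers a curve or a surface by averaging nearby observations. In applications the observations are often dependent and heavy tailed, and one would like to know how much of each the averaging can tolerate.

Consider the fixed design model
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge1,$$
where the $x_{ni}$ are known points of a compact subset of $\mathbb R^d$, $g$ is unknown, and the $\varepsilon_{ni}$ are random errors. The weighted estimator of Georgiev (1985), with nonrandom weights $w_{ni}(x)$, is
$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}.$$

Its complete consistency is known under many kinds of dependence. For example, Wang et al. (2012) treated $\tilde\rho$-mixing errors; Wang et al. (2014) and Chen et al. (2023) treated widely orthant dependent errors; Samura et al. (2024) treated $(\alpha,\beta)$-mixing errors. The last paper is our starting point, so we recall its dependence condition, which goes back to Bradley and Bryc (1985).

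For $\alpha,\beta\in[0,1]$ and $\sigma$-algebras $\mathcal A,\mathcal B$, put
$$\lambda(\mathcal A,\mathcal B)=\sup\frac{|\mathrm{Cov}(U,V)|}{\|U\|_{1/\alpha}\|V\|_{1/\beta}},$$
where $U$ and $V$ are bounded, nonzero, and measurable for $\mathcal A$ and $\mathcal B$ respectively, and $1/0=\infty$. For a finite or infinite sequence $\{X_i\}$, put
$$\lambda(k)=\sup_j\lambda\big(\sigma(X_i,i\le j),\sigma(X_i,i\ge j+k)\big).$$

**Definition 1.1.** The sequence is $(\alpha,\beta)$-mixing if $\lambda(k)\to0$.

The pairs $(0,0)$, $(\frac12,\frac12)$, $(1,0)$ and $(1,1)$ give strong mixing, $\rho$-mixing, $\varphi$-mixing and $\psi$-mixing.

**Definition 1.2.** A family $\{X_i\}$ is stochastically dominated by $X$ if there is a constant $D_1$ with $P(|X_i|>t)\le D_1P(|X|>t)$ for all $i$ and $t\ge0$.

Samura et al. (2024, Theorem 2.1) proved complete consistency for weights of order $n^{-s}$ when $\alpha+\beta=1$, $\alpha\beta>0$, $E|X|^{1+1/s}<\infty$ and
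$$\sum_{k\ge1}\lambda(k)^{\frac1{2\alpha}\wedge\frac1{2\beta}}<\infty.\tag{1.1}$$
The moment condition is that of Pruitt (1966) for independent variables.

More is known for unweighted sums. Shao (1995) proved a maximal inequality for $\rho$-mixing sequences containing the factor $\exp\{C\sum_j\rho^{2/q}(2^j)\}$, and obtained complete convergence when this series converges; Shao (1993) studied complete convergence under strong mixing; Rio (1995, 2017) developed quantile conditions and Fuk–Nagaev inequalities under strong mixing; Peligrad (1985) obtained maximal inequalities under $\varphi$-mixing with no rate. For the central limit theorem, Peligrad (1987) and Bradley (1987) showed that the balance between moments and slow $\rho$-mixing is governed by $\exp\{c\sum_j\rho(2^j)\}$; see Matsui (2026) for a recent refinement.

In this paper we determine the balance for complete consistency. We allow every error law, every mixing rate and every pair $(\alpha,\beta)$, and we include rates of convergence. The main new points are a matching sufficient and necessary condition for non-summable rates on the line $\alpha+\beta=1$, and the exact condition between that line and strong mixing. Asymptotic normality is not considered.

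Section 2 states the results and illustrates them, and Section 3 contains the proofs. The letter $C$ denotes positive constants that may change from line to line, $I(\cdot)$ is an indicator, and $t^\pm=\max(\pm t,0)$. We say that $Z_n\to0$ completely if $\sum_nP(|Z_n|>\epsilon)<\infty$ for every $\epsilon>0$.

## 2. Main results and numerical illustration

### 2.1. Main results

Fix $\alpha,\beta\in[0,1]$, $0<s\le1$ and $0\le\kappa<s/2$, and set
$$\theta=\alpha+\beta,\qquad p=\frac{1+s}{s-\kappa}\ge2 .$$
Let $r(k)$, $k\ge1$, be positive and nonincreasing with limit $0$. Let $X$ be nondegenerate with $EX=0$. Since domination involves only $|X|$, this centering is no restriction. Define
$$\Lambda(t)=\sum_{j\ge0:\,2^j\le t}r(2^j),\qquad Q(u)=\inf\{t\ge0:P(|X|>t)\le u\}.$$
When $\theta<1$, put $a(k)=r(k)^{1/(1-\theta)}$.

**Assumption A0.** $\sum_iw_{ni}(x)\to1$, and for every $t>0$,
$$\sum_i|w_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>t)\to0.$$

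**Assumption A1.** $\sum_i|w_{ni}(x)|=O(1)$ and $\max_i|w_{ni}(x)|=O(n^{-s})$.

**Assumption A2.** The errors have mean zero and are stochastically dominated by $X$. There are constants $D$ and $k_0$ such that every row $\varepsilon_{n1},\dots,\varepsilon_{nn}$ satisfies $\lambda(k)\le Dr(k)$ for $k\ge k_0$.

**Assumption A3.** According to the position of $(\alpha,\beta)$, the following holds.

(a) If $\theta=1$ and $\alpha\beta>0$, then for every $c>0$,
$$E|X|^pe^{c\Lambda(|X|)}<\infty.\tag{2.1}$$

(b) If $\theta<1$, then
$$\sum_{k\ge1}k^{p-2}\int_0^{a(k)}Q^p(u)\,du<\infty.\tag{2.2}$$

(c) If $\theta>1$, or $(\alpha,\beta)$ is $(1,0)$ or $(0,1)$, then $E|X|^p<\infty$.

The first result gives complete consistency with a rate.

**Theorem 2.1.** *Under Assumptions A1–A3,*
$$n^\kappa\{g_n(x)-Eg_n(x)\}\to0\quad\text{completely}.\tag{2.3}$$
*If in addition A0 holds and $g$ is continuous at $x$, then $g_n(x)\to g(x)$ completely. In case (a), it is enough that (2.1) hold for $c=c_1D$, where $c_1$ depends only on $s$ and $\kappa$.*

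The second result shows that A3 cannot be weakened for any pair $(X,r)$.

**Theorem 2.2.** *Suppose that A3 fails. Then there are a constant $D$ and a strictly stationary sequence $\{\varepsilon_i\}$, with $\varepsilon_1$ distributed as $X$ and $\lambda(k)\le Dr(k)$ for all $k\ge1$, such that (2.3) fails for*
$$\varepsilon_{ni}=\varepsilon_i,\qquad w_{ni}(x)=\lfloor n^s\rfloor^{-1}I(i\le n^s).\tag{2.4}$$
*In case (a), if (2.1) fails for a given $c>0$, one can take $D=c_2c$, where $c_2$ depends only on $\alpha$.*

Thus A3 is necessary and sufficient for (2.3) to hold for all weights and errors satisfying A1 and A2. We can also say exactly when no mixing rate is needed.

**Corollary 2.1.** *Let $\theta=1$ and $\alpha\beta>0$. Then (2.3) holds for all weights satisfying A1 and all centered $(\alpha,\beta)$-mixing sequences $\varepsilon_{ni}=\varepsilon_i$ dominated by $X$ if and only if $E|X|^{p+\delta}<\infty$ for some $\delta>0$.*

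**Remark 2.1.** (i) Condition (1.1) implies $\sum_k\lambda(k)<\infty$. With $r(k)=\lambda(k)+2^{-k}$ and $\kappa=0$, the function $\Lambda$ is bounded and (2.1) becomes $E|X|^{1+1/s}<\infty$. Hence Theorem 2.1 contains Theorem 2.1 of Samura et al. (2024). The restriction $s\le1$ is forced by A0 and A1.

(ii) For $\alpha=\beta=0$, (2.2) is Rio's quantile condition. We claim no novelty for its sufficiency with equal weights, or for the absence of a rate under $\varphi$-mixing and $\psi$-mixing.

(iii) We do not determine the best values of $c_1$ and $c_2$.

### 2.2. Numerical illustration

Take $x_{ni}=i/n$ and the nearest neighbor weights with $\lfloor n^{0.6}\rfloor$ neighbors, as in Samura et al. (2024), and let $g$ be continuous on $[0,1]$. At $x=0$ these are the weights (2.4), so both theorems apply. For $\kappa=0$ we have $p=8/3$, and evaluating A3 gives the following table. The last row assumes $P(|X|>t)\asymp t^{-4}$.

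| $(\alpha,\beta)$ | $r(k)$ | Exact condition for complete consistency over the class A2 |
|---|---|---|
| $\theta=1$, $\alpha\beta>0$ | $1/\log(k+1)$ | $E\lvert X\rvert^{8/3}\log^c(2+\lvert X\rvert)<\infty$ for all $c>0$ |
| $\theta=1$, $\alpha\beta>0$ | $1/\sqrt{\log(k+1)}$ | $E\lvert X\rvert^{8/3}e^{c\sqrt{\log(2+\lvert X\rvert)}}<\infty$ for all $c>0$ |
| $\theta<1$ | $k^{-\omega}$ | $\omega>5(1-\theta)$ |

In the last row, an argument using only the strong mixing coefficients would require $\omega>5$ for every $\theta$.

## 3. Proofs of the main results

We omit the argument $x$. For the proof of Theorem 2.1 we replace $r$ by $Dr$. This multiplies $\Lambda$ by $D$ and does not affect (2.2). In all three cases A3 implies $E|X|^p<\infty$. Put
$$\gamma=1-\kappa/s\in(\tfrac12,1],\qquad H(t)=D_1E(|X|-t)^+,\qquad \mathbb D=\{2^l:l\in\mathbb Z\}.$$

For $N=2^b$, let $\mathcal C_b$ be the class of centered vectors $(\xi_1,\dots,\xi_N)$ such that $\lambda(k)\le r(k)$ for all $k\ge1$ and $E(|\xi_i|-t)^+\le H(t)$ for all $i$ and $t\ge0$. Integration in $t$ gives $E\xi_i^2\le D_1EX^2$.

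For an interval $J$ of indices, let $M_J$ be the largest absolute value of a sum of the $\xi_i$ over a subinterval of $J$, and let $F_J(z)=P(M_J>z)$. We drop the subscript when $J=[1,N]$. A *block of level $j$* is an interval $\{(l-1)2^j+1,\dots,l2^j\}$. All bounds below are uniform over $\mathcal C_b$.

The first lemma removes the weights.

**Lemma 3.1.** *For $\epsilon>0$, let $y_b$ be the largest element of $\mathbb D$ not exceeding $\epsilon2^{b\gamma}$. Under A1 and A2, (2.3) follows if, for every $\epsilon>0$,*
$$\sum_b y_b^p\,2^{-b}\sup_{\mathcal C_b}F(y_b)<\infty.\tag{3.1}$$

*Proof.* By splitting the indices into residue classes modulo $k_0$, we may assume $k_0=1$. By scaling, we may assume $\sum_i|w_{ni}|\le1$ and $|w_{ni}|\le n^{-s}$. Delete the zero weights. Choose $N=2^b$ with $N\le n^s<2N$, and set
$$t_i=N\sum_{l\le i}|w_{nl}|,\qquad \xi_k=\frac N2\sum_{i:\,k-1<t_i\le k}w_{ni}\varepsilon_{ni},\quad 1\le k\le N.$$
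The increments of $t_i$ are at most $1$. Hence the absolute coefficients in each $\xi_k$ sum to at most $1$, and convexity gives $E(|\xi_k|-t)^+\le H(t)$. Also, indices occurring in $\xi_k$ and $\xi_{k+m}$ differ by at least $m$. Thus $(\xi_k)\in\mathcal C_b$.

Now $n^\kappa|g_n-Eg_n|\le4N^{-\gamma}M$. The number of $n$ corresponding to a given $b$ is at most $CN^{1/s}=CN^{p\gamma-1}\le Cy_b^p/N$. The lemma follows. □

The next lemma is a variant of the inequality of Hoffmann-Jørgensen (1974), which Peligrad (1985) adapted to $\varphi$-mixing. We stop from both ends and split a triangle into dyadic rectangles, as in the Rademacher–Menshov argument and in Christ and Kiselev (2001).

**Lemma 3.2.** *Let $B$ be a block of level $d$, let $0\le i<d$, and let $z>0$. With $J$ running over the blocks of level $i$ in $B$,*
$$F_B(4z)\le\sum_JF_J(z)+F_B(z)^2+2F_B(z)^\theta\sum_{j=i}^{d-2}r(2^j)\,2^{(d-j)(1-\theta)^+}.\tag{3.2}$$
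*If $(\alpha,\beta)$ is $(1,0)$ or $(0,1)$, the last term may be replaced by $r(2^i)F_B(z)$.*

*Proof.* On $\{M_B>z\}$, let $T$ be the smallest $t\in B$ with $M_{B\cap[1,t]}>z$, and let $T'$ be the largest $t\in B$ with $M_{B\cap[t,N]}>z$. Events involving $T$ or $T'$ are understood as subsets of $\{M_B>z\}$.

Let $\mathcal R$ be the set of pairs $(t,t')\in B^2$ for which the level $i$ block of $t'$ is at least two places to the right of that of $t$. If $(T,T')\notin\mathcal R$, then $B$ is covered by the part before $T$, the part after $T'$, and at most two blocks of level $i$. The maxima over the first two parts are at most $z$. Therefore
$$F_B(4z)\le\sum_JF_J(z)+P((T,T')\in\mathcal R).$$

Classify each pair in $\mathcal R$ by the highest level $j$ at which its blocks are at least two places apart. This partitions $\mathcal R$ into rectangles $J\times J'$, where $J,J'$ are blocks of a level $j\in[i,d-2]$ lying two or three places apart. The event $\{T\in J\}$ depends on indices up to $\max J$, and $\{T'\in J'\}$ depends on indices from $\min J'$ on. Hence
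$$P(T\in J,T'\in J')\le P(T\in J)P(T'\in J')+r(2^j)P(T\in J)^\alpha P(T'\in J')^\beta .$$
The first terms sum to at most $F_B(z)^2$. At level $j$, treat the separations two and three separately. In each family no $J$ and no $J'$ is repeated, and there are at most $2^{d-j}$ rectangles. Hölder's inequality gives (3.2).

For $(\alpha,\beta)=(1,0)$, use instead
$$P((T,T')\in\mathcal R)\le\sum_tP(T=t,\,T'\ge t+2^i)\le F_B(z)\{F_B(z)+r(2^i)\}.$$
The case $(0,1)$ is symmetric. □

For $\theta<1$ we introduce
$$\Psi(z)=\inf_{j\ge0}\{H(z2^{-j-1})+a(2^j)z2^{-j}\}.$$

**Lemma 3.3.** *Let $\theta<1$ and assume (2.2). Then*
$$\sum_{z\in\mathbb D}(z+z^{p-1})\Psi(z)<\infty,\tag{3.3}$$
*and for all $\eta>0$ and $z>0$,*
$$F(4z)\le F(z)^2+\eta F(z)+C_\eta N\Psi(z)/z.\tag{3.4}$$

*Proof.* Let $m=2^j$. If $|J|\le m$, then $M_J\le z/2+\sum_{i\in J}(|\xi_i|-z/(2m))^+$, so
$$F_J(z)\le2|J|H(z/(2m))/z.\tag{3.5}$$
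If $m<N$, apply (3.2) with $d=b$ and $i=j$. Summing a geometric series and using Young's inequality, its last term is at most
$$CF(z)^\theta\{a(m)N/m\}^{1-\theta}\le\eta F(z)+C_\eta a(m)N/m.$$
If $m\ge N$, apply (3.5) to $[1,N]$. Taking the infimum over $j$ proves (3.4).

For (3.3), put $a_j=a(2^j)$ and $Q_j=Q(a_j)$, with $a_{-1}=\max(1,a_0)$ and $Q_{-1}=0$. Given $z\in\mathbb D$, take the least $j\ge0$ with $z<2^{j+2}Q_j$. It exists because $Q_j$ is nondecreasing and eventually positive. Then $t=z2^{-j-1}$ belongs to $\mathbb D\cap[Q_{j-1},2Q_j)$, and $\Psi(z)\le H(t)+2a_jt$. Summing geometric series in $t$,
$$\begin{aligned}
\sum_{z\in\mathbb D}z^{p-1}\Psi(z)&\le C\sum_{j\ge0}2^{j(p-1)}\{E|X|^pI(|X|>Q_{j-1})+a_jQ_j^p\}\\
&\le C\sum_{j\ge0}2^{j(p-1)}\int_0^{a_{j-1}}Q^p(u)\,du .
\end{aligned}$$
This is finite by (2.2). Finally, $\Psi$ is bounded on $(0,1]$, and $z\le z^{p-1}$ for $z\ge1$. □

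The following bound provides the starting point for iterating these inequalities.

**Lemma 3.4.** *Suppose that $EX^2<\infty$, and that (2.2) holds if $\theta<1$. For every $\delta>0$,*
$$U_b:=\sup_{\mathcal C_b}\|M\|_2\le C_\delta N^{1/2+\delta}.$$

*Proof.* First let $\theta\ge1$. Choose $\alpha'\le\alpha$ and $\beta'\le\beta$ with $\alpha'+\beta'=1$. For a past $\mathcal A$ and a future $\mathcal B$ at lag $k$, the operator $V\mapsto E(V|\mathcal A)-EV$ has norm at most $r(k)$ on $L_{1/\beta'}(\mathcal B)$, and at most $2$ on $L_1(\mathcal B)$ and $L_\infty(\mathcal B)$. By Riesz–Thorin interpolation, as in Bradley and Bryc (1985), its $L_2$ norm tends to $0$ uniformly as $k\to\infty$. So there is an $m$ such that all maximal correlations at lag $m$ are at most $2^\delta-1$.

Within a residue class modulo $m$, the variance of a sum is then at most $2^\delta$ times the sum of the variances of its two halves. Repeated halving shows that $S_J=\sum_{i\in J}\xi_i$ satisfies $ES_J^2\le C|J|N^\delta$ for every interval $J$. Every interval is a disjoint union of at most two blocks of each level. Hence
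$$\|M\|_2\le2\sum_{j=0}^b\Big(\sum_{J\text{ of level }j}ES_J^2\Big)^{1/2}\le C(b+1)N^{(1+\delta)/2},$$
which suffices.

Now let $\theta<1$. The sum $\Sigma=\sum_{z\in\mathbb D}z^2F(z)$ is finite and comparable to $EM^2$. Take $\eta=1/64$ in (3.4), and note that $F(z)\le1/64$ for $z\ge64\|M\|_1$. By (3.3),
$$\Sigma/16=\sum_{z\in\mathbb D}z^2F(4z)\le C\|M\|_1^2+\Sigma/32+CN.$$
Consequently
$$\|M\|_2\le C_1(\|M\|_1+N^{1/2}).\tag{3.6}$$

Choose $K=2^k$ with $K^\delta\ge24C_1$, and then $m$ with $r(m)\le1/K$. For $b\ge k$, split $[1,N]$ into $K$ equal blocks $J_l$. Let $Z_l$ be the sum over $J_l$ with its first $m$ terms omitted, and let $\mathcal F_l$ be generated by the first $l$ blocks. Write $U=U_{b-k}$, so that $\|Z_l\|_2\le U$.

If $W$ is $\mathcal F_{l-1}$-measurable and $|W|\le1$, truncating $Z_l$ at $\sqrt K\,U$ gives $|\mathrm{Cov}(W,Z_l)|\le3U/\sqrt K$. Thus $\|E(Z_l|\mathcal F_{l-1})\|_1\le3U/\sqrt K$. By Doob's inequality, the maximal partial sum of the differences $Z_l-E(Z_l|\mathcal F_{l-1})$ has $L_2$ norm at most $2\sqrt K\,U$. Also $E\max_lM_{J_l}\le\sqrt K\,U$. Since $M$ is at most twice the largest absolute partial sum,
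$$\|M\|_1\le12\sqrt K\,U_{b-k}+CKm.$$
By (3.6), $u_b=2^{-b(1/2+\delta)}U_b$ satisfies $u_b\le u_{b-k}/2+C$. Hence $u_b$ is bounded. □

**Proof of Theorem 2.1.** We verify (3.1). Set
$$\delta=\tfrac13(\gamma-\tfrac12),\qquad q=(p+1)/\delta,\qquad \eta=4^{-q-1}.$$
Write $y=y_b$, $L=\lfloor\delta b/2\rfloor$ and $z_l=4^{-l}y$ for $0\le l\le L$. Since $4^L\asymp N^\delta$,
$$y^p4^{-qL}\le C/N,\qquad z_L\ge N^{1/2+2\delta}/C.$$
By Lemma 3.4, for all large $b$, all blocks $B$ and all $l\le L$,
$$F_B(z_l)\le CN^{-2\delta}\le\eta,\qquad z_l\ge2N^{1/2}.\tag{3.7}$$
Because $\gamma>1/2$, for fixed $l$ each element of $\mathbb D$ equals $z_l$ for at most two values of $b$.

*Case (b).* By (3.4) and (3.7),
$$F(z_{l-1})\le4^{-q}F(z_l)+CN\Psi(z_l)/z_l,\qquad 1\le l\le L.$$
Iteration gives
$$y^pN^{-1}F(y)\le C/N+C\sum_{l=1}^L4^{(p-q)l}z_l^{p-1}\Psi(z_l).$$
Since $q>p$, this is summable in $b$ by (3.3).

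*Cases (a) and (c).* Define
$$\Phi_j=\max_{0\le l\le L}4^{-ql}\sum_{J\text{ of level }j}F_J(z_l).$$
Call a pair of levels $i<d$ *admissible* if, for every block $B$ of level $d$ and $1\le l\le L$,
$$F_B(z_{l-1})\le\sum_{J\subset B\text{ of level }i}F_J(z_l)+2\eta F_B(z_l).$$
Consider such a pair. If the maximum defining $\Phi_d$ is attained at $l=L$, then $\Phi_d\le N4^{-qL}$. Otherwise, summation over $B$ gives $\Phi_d\le4^q\Phi_i+\Phi_d/2$. A chain of $h$ admissible pairs from level $0$ to level $b$ therefore yields
$$F(y)\le\Phi_b\le(2\cdot4^q)^h(\Phi_0+N4^{-qL}).\tag{3.8}$$

In case (a), Lemma 3.2 and (3.7) show that $(i,d)$ is admissible whenever $2\sum_{j=i}^{d-2}r(2^j)\le\eta$. This includes $d=i+1$. Starting at level $0$, always take the largest such $d\le b$. Every step except possibly the last has $2\sum_{j=i}^{d-1}r(2^j)>\eta$. Hence $h\le1+2\Lambda(N)/\eta$.

If $\theta>1$, then $(0,b)$ is admissible for large $b$, because $bN^{-2\delta(\theta-1)}\to0$. At $(1,0)$ and $(0,1)$, take single steps up to a fixed level $i$ with $r(2^i)\le\eta$. The pair $(i,b)$ is then admissible by the last assertion of Lemma 3.2.

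Thus the factor $(2\cdot4^q)^h$ in (3.8) is at most $Ce^{c\Lambda(N)}$, where $c=2\eta^{-1}\log(2\cdot4^q)$ in case (a) and $c=0$ in case (c). Markov's inequality gives
$$\Phi_0\le CN\sum_{l=0}^L4^{-ql}z_l^{-1}E|X|I(|X|>z_l/2).$$
Monotonicity of $r$ implies $\Lambda(t^2)\le2\Lambda(t)$ for $t\ge1$. By (3.7), we therefore have $\Lambda(N)\le2\Lambda(|X|)$ on $\{|X|>z_l/2\}$. It follows that
$$y^pN^{-1}F(y)\le\frac{Ce^{c\Lambda(N)}}N+C\sum_{l=0}^L4^{(p-q)l}z_l^{p-1}E\big[|X|e^{2c\Lambda(|X|)}I(|X|>z_l/2)\big].$$
The first term is summable in $b$, since $\Lambda(N)=o(\log N)$. The second has sum at most $CE|X|^pe^{2c\Lambda(|X|)}$. This proves (3.1) and hence (2.3). Undoing the replacement of $r$ by $Dr$, we may take $c_1=2c$ in case (a).

Finally, for $t>0$,
$$|Eg_n-g(x)|\le C\sup_{\|x'-x\|\le t}|g(x')-g(x)|+o(1)$$
by A0 and A1. Continuity at $x$ gives $Eg_n\to g(x)$, which completes the proof. □

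For Theorem 2.2 we need further notation and three lemmas. The function $r$ now has its original meaning.

Let $Q_+$ and $Q_-$ be defined as $Q$, with $X^+$ and $X^-$ in place of $|X|$. Since $Q(u)\le\max\{Q_+(u/2),Q_-(u/2)\}$, a failure of A3 passes to $X^+$ or to $X^-$, with the same $c$ in case (a). Changing signs if necessary, we assume that it passes to $X^+$. Put
$$h(v)=\inf\{t\in\mathbb R:P(X>t)\le1-e^{-v}\},\qquad v>0,$$
and fix $v_0\in(0,1)$ with $h(v_0)>0$. The function $h$ is nonincreasing, and $h(v)\ge Q_+(v)$ for $v<v_0$.

Suppose that for each $v>0$ we are given a bounded random set $\Gamma_v\subset\mathbb Z$ with minimum $0$, whose law depends measurably on $v$. On the finite nonempty subsets of $\mathbb Z$, define
$$\nu_v=\frac1{E|\Gamma_v|}\sum_{t\in\mathbb Z}P(\Gamma_v+t\in\cdot).$$
This measure is translation invariant, and $\nu_v\{A:i\in A\}=1$ for every $i$. Let $\Pi$ be a Poisson process of pairs $(v,A)$ with intensity $dv\,\nu_v(dA)$, and set
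$$V_i=\min\{v:(v,A)\in\Pi,\ i\in A\},\qquad \varepsilon_i=h(V_i).\tag{3.9}$$
Each $V_i$ is standard exponential, so $\{\varepsilon_i\}$ is strictly stationary with the marginal law of $X$. This is the usual Poisson representation of a max-infinitely divisible process; see Dombry and Eyi-Minko (2012) for its absolute regularity coefficients.

**Lemma 3.5.** *Suppose that $1+\max\Gamma_v\le D_2|\Gamma_v|h(v)$ for some constant $D_2$ and all $v<v_0$, and that*
$$\int_0^{v_0}h(v)^p(E|\Gamma_v|)^{p-1}dv=\infty.\tag{3.10}$$
*Then (2.3) fails for (2.4) and (3.9).*

*Proof.* Put $N_n=\lfloor n^s\rfloor$, $\ell_n=n^{s-\kappa}$ and $S_n=\sum_{i=1}^{N_n}\varepsilon_i$. Then $n^\kappa|g_n-Eg_n|\ge|S_n|/\ell_n$. Let $\mu_n$ be the intensity of
$$B_n=\{(v,A):v<v_0,\ A\subset[1,N_n],\ \ell_n\le8D_2|A|h(v)\le2\ell_n\}.$$
If $\Gamma_v$ satisfies the last condition, then $1+\max\Gamma_v\le\ell_n/4\le N_n/2$. So at least $N_n/2$ of its translates lie in $[1,N_n]$. Moreover,
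$$\sum_nN_nI(\ell_n\le z\le2\ell_n)\ge z^p/C-C,\qquad z\ge0.$$
Since $E|\Gamma_v|^p\ge(E|\Gamma_v|)^p$, (3.10) gives $\sum_n\mu_n=\infty$. The intensity has no atoms, so we may shrink the sets $B_n$ to have $\mu_n\le1$ and still $\sum_n\mu_n=\infty$.

Let $c_0=P(X\le0)>0$ and $\epsilon=c_0/(40D_2)$. Suppose that $\sum_nP(|S_n|>\epsilon\ell_n)<\infty$. Define $\varepsilon_i'$ and $S_n'$ by deleting the points of $\Pi$ in $B_n$. These variables are independent of $\Pi\cap B_n$, and $\varepsilon_i'\le\varepsilon_i$. Since $S_n=S_n'$ when $\Pi\cap B_n$ is empty, for large $n$ we have
$$P(S_n'<-\epsilon\ell_n)\le e\,P(|S_n|>\epsilon\ell_n)\le c_0/4.$$

With probability at least $\mu_n/e$, the set $\Pi\cap B_n$ consists of one point $(v,A)$. Condition on this point. Since $P(\varepsilon_i'\le0)\ge c_0$, with probability at least $c_0/2$ there are at least $c_0|A|/2$ indices $i\in A$ with $\varepsilon_i'\le0$. On that event,
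$$S_n-S_n'\ge c_0|A|h(v)/2>2\epsilon\ell_n.$$
Therefore $P(|S_n|>\epsilon\ell_n)\ge c_0\mu_n/(4e)$ for large $n$, a contradiction. □

The next lemma reduces a mixing estimate for a Poisson process to an estimate for a single point. It is an $L_q$ counterpart of the tensorization of maximal correlation due to Csáki and Fischer (1963).

**Lemma 3.6.** *Let $\theta=1$ and $\alpha\beta>0$. Let $\Pi$ be a Poisson process with finite intensity $\nu$. Let $\phi_1,\phi_2$ be measurable maps into standard Borel spaces with a distinguished point $\partial$, and let $\Pi_i$ be the image of $\Pi$ under $\phi_i$, with the points at $\partial$ discarded. Suppose that*
$$\int f_1(\phi_1)f_2(\phi_2)\,d\nu\le\tau\,\|f_1(\phi_1)\|_{L_{1/\alpha'}(\nu)}\|f_2(\phi_2)\|_{L_{1/\beta'}(\nu)}$$
*for all $f_1,f_2\ge0$ vanishing at $\partial$, both for $(\alpha',\beta')=(\alpha,\beta)$ and for $(\alpha',\beta')=(\frac12,\frac12)$. Then $\lambda(\sigma(\Pi_1),\sigma(\Pi_2))\le C_\alpha\tau$.*

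*Proof.* By symmetry assume $q=1/\beta\ge2$. Let $|\nu|$ be the total mass, and take $m\ge2|\nu|$. Perform $m$ independent trials, each producing a point with subprobability law $\nu/m$ and otherwise no point. Let $(U_i,W_i)$ be the pair of images from trial $i$, equal to $(\partial,\partial)$ if there is no point.

Let $t\in\{2,q\}$, with conjugate exponent $t'$. For functions vanishing at $\partial$, the hypothesis and Hölder's inequality give
$$|\mathrm{Cov}(f_1(U_i),f_2(W_i))|\le(\tau+|\nu|/m)\|f_1(U_i)\|_{t'}\|f_2(W_i)\|_t.$$
The value $\partial$ has probability at least $1/2$, so subtracting $f(\partial)$ from a function $f$ multiplies its norm by at most $3$. By duality, with $\tau_m=9(\tau+|\nu|/m)$,
$$\|E(f(W_i)|U_i)\|_t\le\tau_m\|f(W_i)\|_t\quad\text{whenever }Ef(W_i)=0.\tag{3.11}$$

Let $Y$ be a bounded function of $W_1,\dots,W_m$. Let $d_i$ be its martingale differences for the filtration $\sigma(W_1,\dots,W_i)$, and let $\mathcal U=\sigma(U_1,\dots,U_m)$. By independence of the trials, the variables $d_i'=E(d_i|\mathcal U)$ are martingale differences for the filtration $\sigma(U_1,\dots,U_i)$. Applying (3.11) with $W_1,\dots,W_{i-1}$ fixed, and then Jensen's inequality, gives
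$$E(|d_i'|^t\mid U_1,\dots,U_{i-1})\le\tau_m^t\,E\big[E(|d_i|^t\mid W_1,\dots,W_{i-1})\,\big|\,\mathcal U\big],\qquad t\in\{2,q\}.$$

We use the Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12). It states that for martingale differences and $q\ge2$, the moment $E|\sum d_i|^q$ is bounded above and below by constant multiples, depending only on $q$, of
$$E\Big(\sum_iE_{i-1}d_i^2\Big)^{q/2}+\sum_iE|d_i|^q,$$
where $E_{i-1}$ denotes conditioning on the past. Together with Jensen's inequality for $E(\cdot|\mathcal U)$, this yields
$$\|E(Y|\mathcal U)-EY\|_q\le C_q\tau_m\|Y\|_q.$$
This is the required covariance bound for the $m$ trials. Their point process converges to $\Pi$ in total variation as $m\to\infty$, so the bound passes to the limit for bounded functionals. □

We now construct the sets needed in case (a). Fix $c>0$ and put $e_j=\min\{\frac12,\,4c\,r(4^{j+1})\}$. Start with $G_0=\{0\}$. Independently of $G_j$, with probability $1-e_j$ set $G_{j+1}=G_j$, and with probability $e_j$ set
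$$G_{j+1}=G_j\cup(\max G_j+\Delta_j+G_j').$$
Here $G_j'$ is an independent copy of $G_j$, and $\Delta_j$ is independent and uniform on $\{4^j+1,\dots,2\cdot4^j\}$. Induction gives the following facts.

- $G_j\subset[0,4^j)$ and $E|G_j|=\prod_{i<j}(1+e_i)$.
- The sets $G_j$ and $\max G_j-G_j$ have the same law.
- For $i\le j$, the set $G_j$ is a union of at most $2^{j-i}$ sets of diameter less than $4^i$.

**Lemma 3.7.** *Let $J\ge0$ and $\nu=(E|G_J|)^{-1}\sum_tP(G_J+t\in\cdot)$. For $n\ge1$, put $A^-=A\cap(-\infty,0]$ and $A^+=A\cap[n,\infty)$. If $\alpha',\beta'>0$, $\alpha'+\beta'=1$, and $f_1,f_2\ge0$ vanish at $\emptyset$, then*
$$\int f_1(A^-)f_2(A^+)\,d\nu\le C_{\alpha'}\,c\,r(n)\,\|f_1(A^-)\|_{L_{1/\alpha'}(\nu)}\|f_2(A^+)\|_{L_{1/\beta'}(\nu)},$$
*where $C_{\alpha'}$ depends only on $\alpha'$.*

*Proof.* Write $\max A^-=-u$ and $\min A^+=n+u'$ when these sets are nonempty. We use Schur's test: apply Hölder's inequality after multiplying $f_1$ and dividing $f_2$ by $\{(n+u)/(n+u')\}^{\alpha'\beta'/2}$. Since $\nu$ is invariant under the reflection $i\mapsto n-i$, it suffices to prove, for $0<\omega<1/2$ and $f\ge0$ with $f(\emptyset)=0$, that
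$$\int f(A^-)\Big(\frac{n+u}{n+u'}\Big)^\omega I(A^+\ne\emptyset)\,d\nu\le C_\omega\,c\,r(n)\int f(A^-)\,d\nu.\tag{3.12}$$

*The set seen from one of its points.* The restriction of $\nu$ to $\{0\in A\}$ is the law of the following random set $\tilde A$. Start from $\{0\}$ and perform independent steps $j=0,\dots,J-1$. At step $j$, attach an independent copy of $G_j$, at gap $\Delta_j$, to the left or to the right of the current set, each with probability $e_j/(1+e_j)$. Otherwise do nothing. To verify this description, expand $E\sum_{t\in G_{j+1}}f(G_{j+1}-t)$ according to whether $t$ lies in an unchanged set, a left copy or a right copy, and use induction.

Let $\mathcal L$ record the steps with a left attachment, together with their gaps and copies. It determines $\tilde A\cap(-\infty,0]$. Given $\mathcal L$, right attachments occur independently, with probability $0$ or $e_j$ at step $j$. A copy attached on the right at step $j$ lies in $(4^j,4^{j+1})$.

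*A conditional hitting estimate.* Fix $u\ge0$ and let $\Omega_u=\{\tilde A\cap[1,u]=\emptyset\}$. We claim that for every integer $m\ge n$,
$$P\big(\Omega_u,\ \tilde A\cap[u+m,u+2m)\ne\emptyset\mid\mathcal L\big)\le128\,c\,r(n)\Big(\frac m{u+m}\Big)^{1/2}P(\Omega_u\mid\mathcal L).\tag{3.13}$$

Let $j_0$ be the least $j\ge0$ with $2\cdot4^j>u$, and let $\Omega'$ be the event that there is no right attachment before step $j_0$. Then $\Omega_u\subset\Omega'$. Conversely, $\Omega_u$ occurs if $\Omega'$ occurs and there is no right attachment at step $j_0$. Hence $P(\Omega'|\mathcal L)\le2P(\Omega_u|\mathcal L)$.

Condition on $\mathcal L$ and $\Omega'$. A copy attached at step $j\ge j_0$ can meet $[u+m,u+2m)$ only if $(u+m)/4<4^j<2(u+m)$. There are at most two such $j$, and each has $e_j\le4c\,r(n)$.

Given that the attachment occurs, and given the earlier steps and the shape of the copy, its position is uniform on $4^j$ consecutive values. If $m\le4^j$, choose $i$ with $4^{i-1}<m\le4^i$, and cover the copy by $2^{j-i}$ sets of diameter less than $4^i$. The probability of meeting the interval is at most
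$$2^{j-i}\,\frac{4^i+m}{4^j}\le4\Big(\frac m{4^j}\Big)^{1/2}\le8\Big(\frac m{u+m}\Big)^{1/2}.$$
The last bound is trivially valid when $m>4^j$. This proves (3.13).

*Summation.* By translation invariance, the restriction of $\nu$ to $\{\max A^-=-u\}$ is the law of $\tilde A-u$ restricted to $\Omega_u$. On this event $A^-$ agrees with an $\mathcal L$-measurable set. Also, $n+u'\in[m,2m)$ forces $\tilde A$ to meet $[u+m,u+2m)$. Apply (3.13) with $m=2^kn$, $k\ge0$, and use
$$\sum_{m=2^kn}\Big(\frac{n+u}m\Big)^\omega\min\Big\{1,\frac m{n+u}\Big\}^{1/2}\le C_\omega.$$
Summing over $u$ gives (3.12). □

**Proof of Theorem 2.2.** In each case we use (3.9). The size condition of Lemma 3.5 will hold with $D_2=\max\{1,1/h(v_0)\}$. It remains to check (3.10) and the mixing rate.

*Case (a).* Choose $c$ with $E(X^+)^pe^{c\Lambda(X^+)}=\infty$. Let $\Gamma_v=G_{J(v)}$, where $J(v)=\lfloor\log_4\max\{1,h(v)\}\rfloor$. We have $\log(1+e_j)\ge e_j/2$, and $e_j=4c\,r(4^{j+1})$ for all but finitely many $j$. Hence, for $v<v_0$,
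$$\log E|\Gamma_v|\ge2c\sum_{j=1}^{J(v)}r(4^j)-C\ge c\Lambda(h(v))-C.$$
Since $p\ge2$ and $h^+$ is bounded on $[v_0,\infty)$, (3.10) follows.

To bound $\lambda(n)$, take an integer $R\ge n$ and restrict $\Pi$ to the pairs with $v\le R$ and $A\cap[-R,R]\ne\emptyset$. This restriction has finite intensity. Put
$$\phi_1(v,A)=(v,A\cap[-R,0]),\qquad \phi_2(v,A)=(v,A\cap[n,R]),$$
with value $\partial$ when the intersection is empty. Lemma 3.7 and Hölder's inequality in $v$ give the hypothesis of Lemma 3.6 with $\tau=C_\alpha c\,r(n)$.

The process $\Pi_1$ determines $V_i\wedge R$ for $-R\le i\le0$, and $\Pi_2$ determines $V_i\wedge R$ for $n\le i\le R$. As $R\to\infty$, the $\sigma$-algebras generated by these variables increase to those generated by $(V_i)_{i\le0}$ and $(V_i)_{i\ge n}$. Lemma 3.6 and martingale convergence give $\lambda(n)\le c_2c\,r(n)$.

*Case (b).* Let $\Gamma_v=\{0,1,\dots,m(v)\}$, where $m(v)=\#\{k\ge1:a(k)>v\}$. Then
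$$|\Gamma_v|^{p-1}\ge\sum_kk^{p-2}I(v<a(k)),$$
so the failure of (2.2) for $Q_+$ gives (3.10).

Let $\Pi_0$ consist of the points $(v,A)$ for which $A$ meets both $(-\infty,0]$ and $[n,\infty)$. Such a point has $0\in A$ and $v<a(n)$. Hence $B=\{\Pi_0\ne\emptyset\}$ has probability at most $a(n)$. Given $\Pi_0$, the sequences $(\varepsilon_i)_{i\le0}$ and $(\varepsilon_i)_{i\ge n}$ are independent. For bounded functions $U$ and $W$ of these two sequences,
$$\mathrm{Cov}(U,W)=\mathrm{Cov}\big(E(U|\Pi_0),E(W|\Pi_0)\big).$$
Both conditional expectations are constant outside $B$. If $a(n)\le1/2$, subtracting these constants multiplies their norms by at most $3$ and leaves variables supported on $B$. Hölder's inequality gives
$$\lambda(n)\le18P(B)^{1-\theta}\le18\,r(n).$$
If $a(n)>1/2$, then $\lambda(n)\le2\le4r(n)$.

*Case (c).* Let $\Gamma_v=\{0\}$. The $\varepsilon_i$ are independent, and $E(X^+)^p=\infty$ gives (3.10).

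Lemma 3.5 now completes the proof in all three cases. □

**Proof of Corollary 2.1.** Suppose that $E|X|^{p+\delta}<\infty$. Given a mixing sequence, take $r(k)=\lambda(k)+2^{-k}$. Since $\Lambda(t)=o(\log t)$, condition (2.1) holds and Theorem 2.1 applies.

If no such $\delta$ exists, choose integers $1=t_0<t_1<\cdots$ with
$$E|X|^{p+1/j}I(t_{j-1}<|X|\le t_j)\ge1,\qquad j\ge1.$$
Put $r(1)=1$ and $r(k)=1/j$ for $t_{j-1}<k\le t_j$. Then $e^{\Lambda(t)}\ge t^{1/j}$ for $1\le t\le t_j$, so (2.1) fails for $c=1$. Theorem 2.2 provides the counterexample. □

## References

[1] R. C. Bradley, *The central limit question under $\rho$-mixing*, Rocky Mountain Journal of Mathematics, **17**, 95–114, 1987.

[2] R. C. Bradley, W. Bryc, *Multilinear forms and measures of dependence between random variables*, Journal of Multivariate Analysis, **16**, 335–367, 1985.

[3] X. Chen, X. R. Tao, X. J. Wang, *Complete $f$-moment convergence for weighted sums of WOD arrays with statistical applications*, Kybernetika, **59**, 1–27, 2023.

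[4] M. Christ, A. Kiselev, *Maximal functions associated to filtrations*, Journal of Functional Analysis, **179**, 409–425, 2001.

[5] P. Csáki, J. Fischer, *On the general notion of maximal correlation*, Magyar Tud. Akad. Mat. Kutató Int. Közl., **8**, 27–51, 1963.

[6] C. Dombry, F. Eyi-Minko, *Strong mixing properties of max-infinitely divisible random fields*, arXiv:1201.4645, 2012.

[7] A. A. Georgiev, *Local properties of function fitting estimates with applications to system identification*, in: Mathematical Statistics and Applications, Reidel, Dordrecht, 141–151, 1985.

[8] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[9] J. Hoffmann-Jørgensen, *Sums of independent Banach space valued random variables*, Studia Mathematica, **52**, 159–186, 1974.

[10] M. Matsui, *Can we further improve the central limit theorem for stationary $\rho$-mixing sequences?*, arXiv:2609.04638, 2026.

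[11] M. Peligrad, *An invariance principle for $\varphi$-mixing sequences*, Annals of Probability, **13**, 1304–1313, 1985.

[12] M. Peligrad, *On the central limit theorem for $\rho$-mixing sequences of random variables*, Annals of Probability, **15**, 1387–1394, 1987.

[13] W. E. Pruitt, *Summability of independent random variables*, Journal of Mathematics and Mechanics, **15**, 769–776, 1966.

[14] E. Rio, *A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws*, Annals of Probability, **23**, 918–937, 1995.

[15] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin, 2017.

[16] S. K. Samura, S. J. Wang, L. Chen, X. J. Wang, F. Zhang, *Complete consistency and asymptotic normality for the weighted estimator in a nonparametric regression model under dependent errors*, Journal of Mathematical Inequalities, **18** (2), 685–704, 2024.

[17] Q. M. Shao, *Complete convergence for $\alpha$-mixing sequences*, Statistics and Probability Letters, **16**, 279–287, 1993.

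[18] Q. M. Shao, *Maximal inequalities for partial sums of $\rho$-mixing sequences*, Annals of Probability, **23**, 948–965, 1995.

[19] X. J. Wang, F. X. Xia, M. M. Ge, S. H. Hu, W. Z. Yang, *Complete consistency of the estimator of nonparametric regression models based on $\tilde\rho$-mixing sequences*, Abstract and Applied Analysis, Article ID 907286, 2012.

[20] X. J. Wang, C. Xu, T. C. Hu, A. Volodin, S. H. Hu, *On complete convergence for widely orthant dependent random variables and its applications in nonparametric regression models*, TEST, **23**, 607–629, 2014.
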